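\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[table]{xcolor}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\wt}{\widetilde}

\title{The Price of Treating Policies as Arms\\ in Adversarial MDP with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to learn in an adversarial Markov decision process (MDP) is to run an experts algorithm on the set of deterministic policies. Jin et al.\ (2022) used this approach to handle delayed feedback. Their algorithm takes exponential time, and its delay term $H^{3/2}\sqrt{SD}$ exceeds the optimal one by a factor of $\sqrt{HS}$, where $H$ is the horizon, $S$ is the number of states and $D$ is the total delay. We prove that both drawbacks are inherent in ranking policies by their cost, even with known transitions and full information.
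Call a learner $\lambda$-monotone if it never makes a policy more than $e^\lambda$ times as likely as a policy with lower observed cost. Over $K$ episodes, the minimax regret of such learners is $\wt\Theta\big(H\sqrt{(K+D)(1+HS/(1+\lambda))}\big)$, capped at $HK$. Up to logarithmic factors, no prior on the policies helps more than adding $H$ to $\lambda$. Finally, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, learning in polynomial time requires $\lambda=\Omega(HS)$, which is also tight up to a logarithmic factor.
\end{abstract}

\section{Introduction}

An episodic MDP has finitely many deterministic policies, and one of them is optimal in hindsight. Any algorithm for prediction with expert advice, such as Hedge \cite{freund}, therefore yields an algorithm for adversarial MDPs \cite{evendar}. The reduction is attractive for new feedback models because updates on a simplex are easy to analyze.

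Jin, Lancewicki, Luo, Mansour and Rosenberg \cite{jin} used it to obtain $\sqrt{K+D}$ regret under delayed bandit feedback. Their Delayed Hedge algorithm has regret $\wt O(H^2S\sqrt{AK}+H^{3/2}\sqrt{SD})$ and runs in exponential time. They also gave efficient algorithms that work with occupancy measures, and later work in that framework reached the optimal delay term $\wt O(H\sqrt D)$ \cite{hoeven}.

There are good reasons to hope that Delayed Hedge can be improved as well. Hedge has efficient implementations on the paths of a graph \cite{takimoto} and on the strategies of a game tree \cite{farina}. When only the total loss is bounded, it is nearly optimal on every combinatorial action set \cite{fan}. The designer is also free to choose a prior suited to the transition function, to tune the learning rate online, or to replace the exponential by another function.

We show that no combination of these changes suffices. Our bounds depend on a single parameter $\lambda$, which measures how strongly a learner may prefer a policy to one that has performed better. We determine the best regret for every $\lambda$, and the value of $\lambda$ at which efficient learning becomes possible, both up to logarithmic factors. To separate these effects from estimation error, we give the learner the transition function and the entire delayed cost function. Table~\ref{tab} summarizes the results.

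\begin{table}[t]
\caption{Regret with known transitions and delayed full information, where $A$ is the number of actions and $\Lambda(C)=H\min\{K,\sqrt{(1+C)(K+D)}\}$. Grey rows are proved here.}
\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Learner & Prior & Regret\\ \hline\hline
Hedge (analysis of \cite{gyorgy,jin}) & uniform & $O(\Lambda(HS\log A))$\\ \hline
Delayed O-REPS \cite{lancewicki} & -- & $\wt O(\Lambda(0))$\\ \hline
\rowcolor{lightgray} Tilted Hedge, which is $\lambda$-monotone & uniform & $\wt O(\Lambda(HS/(1+\lambda)))$\\ \hline
\rowcolor{lightgray} Every $\lambda$-monotone learner & uniform & $\Omega(\Lambda(HS\log A/(1+\lambda)))$\\ \hline
\rowcolor{lightgray} Every $\lambda$-monotone learner$^*$ & any & $\Omega(\Lambda(HS/(H+\lambda)))$\\ \hline
\rowcolor{lightgray} Hedge with any fixed learning rate & any & $\Omega(\Lambda(HS\log A))$\\ \hline
\rowcolor{lightgray} Polynomial time and $\lambda\le c_0HS$ $^\dagger$ & uniform & $\Omega(HK)$\\ \hline
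\end{tabular}
\end{center}
$^*$For $H\ge2\log_2S$. \quad $^\dagger$For $K$ polynomial in $S$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Here $c_0>0$ is an absolute constant.
\end{table}

The paper proceeds as follows. Section~\ref{sec:uniform} proves the trade-off between $\lambda$ and regret. At $\lambda=0$, it shows that the rate $H^{3/2}\sqrt{S(K+D)\log A}$ of Hedge is optimal up to a constant. Section~\ref{sec:prior} allows an arbitrary prior and shows that a factor of $\sqrt S$ always remains. Its main tool is an inequality on the growth of Hamming balls under an arbitrary measure. Section~\ref{sec:hard} proves the computational lower bound, which holds even for algorithms that only imitate the occupancy measures of a monotone learner. Section~\ref{sec:bandit} returns to bandit feedback and to Delayed Hedge itself. Complete proofs are in the appendix.

\subsection{Additional Related Work}

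\textbf{Lower bounds for Hedge.}
The closest result is due to Audibert, Bubeck and Lugosi \cite{audibert}. They construct a subset of $\{0,1\}^d$ on which Hedge, with a uniform prior and any fixed learning rate, loses a factor of $\sqrt d$. Their example combines one important decision with many minor ones, and we borrow this idea. Their proof treats small and large learning rates with separate adversaries. Our learners may have no learning rate and may change their rule in every episode, so we need a different argument. Sharp constants for multiplicative weights on unstructured experts are given in \cite{gravin}.

\textbf{Delays in adversarial MDPs.}
The model was introduced in \cite{lancewicki}, which adapts O-REPS \cite{zimin} to delays. After \cite{jin}, the delay term under bandit feedback was reduced to $\wt O(H\sqrt D)$ for known transitions \cite{hoeven}. Policy optimization attains $\mathrm{poly}(H)\sqrt D$ for unknown transitions \cite{dapo}, recently together with the optimal $\sqrt{SAK}$ dependence \cite{kulkarni}. None of these algorithms ranks whole policies by their cost, and our results show that optimal algorithms cannot do so with exact costs.

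\textbf{Hardness of sampling.}
Planning is easy in our instances, unlike optimization over a restricted policy class \cite{banijamali}. The difficulty comes from the number of nearly optimal policies. Enlarging gadgets until a typical solution reveals an optimum is a classical idea \cite{jerrum}.

\section{Preliminaries}

We use the model of \cite{jin}. An MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state and step-dependent transitions $p_h(s'\mid s,a)$. Before play begins, an adversary fixes costs $c^k_h(s,a)\in[0,1]$ and delays $d^k\ge0$ for $k\in[K]$, with $\sum_kd^k\le D$. The set of all $A^{HS}$ deterministic policies is denoted by $\Pi$.

\textbf{Occupancy measure.}
Let $q^\pi_h(s,a)$ be the probability that $\pi$ takes action $a$ in state $s$ at step $h$. The expected cost of $\pi$ is then $\langle q^\pi,c\rangle$. For a vector $\omega$ indexed by $\Pi$, write $q^\omega=\sum_\pi\omega(\pi)q^\pi$.

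\textbf{Interaction and regret.}
In episode $k$ the learner chooses a distribution $\omega^k$ on $\Pi$ and plays a sample from it. It receives $c^k$ at the end of episode $k+d^k$. The observed cost of a policy and the regret are
\[
L^k(\pi)=\sum_{j:\,j+d^j<k}\langle q^\pi,c^j\rangle,
\qquad
R_K=\sum_{k=1}^K\langle q^{\omega^k},c^k\rangle-\min_{\pi\in\Pi}\sum_{k=1}^K\langle q^\pi,c^k\rangle .
\]
Every stochastic policy is a mixture of deterministic ones, so this protocol loses no generality.

\textbf{Monotone learners.}
A \emph{prior} is any distribution $w$ on $\Pi$. It may depend on $p$, $K$ and $D$, and the adversary knows it.

\begin{definition}
A distribution $\omega$ is \emph{$(w,\lambda)$-monotone} for $L:\Pi\to\mathbb R$ if $\omega(\pi)=w(\pi)g(\pi)$ for some $g\ge0$ such that
\begin{equation}\label{eq:mono}
L(\pi)<L(\pi')\quad\Longrightarrow\quad g(\pi')\le e^\lambda g(\pi).
\end{equation}
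A learner is $(w,\lambda)$-monotone if $\omega^k$ is always $(w,\lambda)$-monotone for $L^k$. When $w$ is uniform we say \emph{$\lambda$-monotone}.
\end{definition}

The function $g$ may depend on the whole history and on the learner's randomness. The case $\lambda=0$ already contains the following algorithms, when run on the observed costs:
\begin{itemize}
\item Hedge with any sequence of learning rates, including AdaHedge \cite{derooij};
\item Follow the Regularized Leader (FTRL) with any $f$-divergence from $w$ \cite{alquier}, including Tsallis entropy and the log-barrier over policies;
\item NormalHedge \cite{chaudhuri}, regret matching, and Follow the Leader with or without i.i.d.\ perturbations of the policies' costs.
\end{itemize}
Algorithms that also use the variance of each policy's losses need not be $0$-monotone.

\textbf{Additional notations.}
We write $\Lambda(C)=H\min\{K,\sqrt{(1+C)(K+D)}\}$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides logarithmic factors. We assume $S\ge4$ and $A,H\ge2$. A learner \emph{can be forced to regret $R$} if $\E[R_K]\ge R$ for some fixed costs and delays with total delay at most $D$. The learner knows $p$, $K$ and $D$.

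\section{Monotone Learners with a Uniform Prior}\label{sec:uniform}

Our hard MDP poses two tasks at once. The agent first chooses a \emph{track}. With probability $1/2$ it stays on that track until the episode ends. Otherwise it lands in a random state of a \emph{field}, where it pays for each wrong action. The track is a single decision with influence of order $H$. The field consists of about $HS$ decisions, each with influence of order $1/S$.

\begin{theorem}\label{thm:uniform}
There is a transition function such that, for all $K\ge1$ and $D,\lambda\ge0$, every $\lambda$-monotone learner can be forced to regret
\[
\Omega\left(H\min\left\{K,\ \sqrt{(K+D)\Big(1+\frac{HS\log A}{1+\lambda}\Big)}\right\}\right).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Allowing one more mistake in the field multiplies the number of accurate policies by about $A$. If one track leads by the cost of a few mistakes, then the accurate policies on the other track are greatly outnumbered by policies with lower observed cost. A monotone learner must therefore follow the leading track or play badly in the field. We call this situation a \emph{trap}. The adversary profits from it by charging for both.

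The adversary reaches traps by a fair random walk, from which no learner can profit. A trap needs a lead of only a fraction $1/C$ of the accumulated field cost, where $C\approx HS\log A/(1+\lambda)$. The adversary can therefore set about $C$ traps, each worth $H\sqrt{(K+D)/C}$. See Appendices~\ref{app:trap} and~\ref{app:uniform}.
\end{proof}

To match this bound we combine the two kinds of regularization used in \cite{jin}: entropy over policies and entropy over occupancy measures. Let $\iota=\ln(1+SA)$ and
\[
\psi(q)=\sum_{h,s,a}\Big(q_h(s,a)+\frac1{SA}\Big)\ln\Big(q_h(s,a)+\frac1{SA}\Big),
\qquad
\Phi(\omega)=\sum_\pi\omega(\pi)\ln\omega(\pi)+\frac{\lambda}{H\iota}\psi(q^\omega).
\]
The second term of $\Phi$ stabilizes the occupancy measure. It changes the odds between any two policies by a factor of at most $e^\lambda$.

\begin{algorithm}[t]
\caption{Tilted Hedge}\label{alg}
\begin{algorithmic}[1]
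\FOR{$k=1,2,\dots,K$}
\STATE Compute $\omega^k=\argmin_{\omega\in\Delta_\Pi}\ \eta\langle\omega,L^k\rangle+\Phi(\omega)$ and play $\pi^k\sim\omega^k$.
\STATE Receive $c^j$ for all $j$ with $j+d^j=k$, and form $L^{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is $\lambda$-monotone. With a suitable $\eta$, on every MDP it guarantees
\[
R_K\le2H\sqrt{(K+D)\,\frac{HS\ln A+\lambda}{1+\lambda/(2\iota)}}.
\]
\end{theorem}

Since $R_K\le HK$ always holds, the two theorems match up to a factor of $O(\sqrt{\min\{1+\lambda,\iota\}})$. They also constrain every near-optimal algorithm, however its play is written as a mixture of deterministic policies. When $K^2\ge HS(K+D)$, regret $\wt O(H\sqrt{K+D})$ requires $1+\lambda=\wt\Omega(HS)$. That is, some policy must at times be exponentially more likely than one that has done strictly better.

\section{Monotone Learners with an Arbitrary Prior}\label{sec:prior}

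A prior can defeat the counting argument above. It may be supported on a sparse set of policies, or give the tracks very different weights and very different distributions on the field. The learner can then move between tracks simply by changing $g$. Nevertheless, a factor of $\sqrt S$ remains.

\begin{theorem}\label{thm:prior}
Let $H\ge2\log_2S$. There is a transition function such that, for all $K,D,\lambda$ and every prior $w$, every $(w,\lambda)$-monotone learner can be forced to regret
\[
\Omega\left(H\min\left\{K,\ \sqrt{(K+D)\Big(1+\frac{HS}{H+\lambda}\Big)}\right\}\right).
\]
\end{theorem}

For $\lambda\ge H$, this matches Theorem~\ref{thm:upper} up to logarithmic factors. For $\lambda=0$, it shows that no choice of prior, $f$-divergence and adaptive learning rate brings FTRL over deterministic policies below $H\sqrt{S(K+D)}$.

\begin{proof}[Proof sketch]
Choose the correct field actions at random. For any measure on the hypercube, we show that the mass of a ball with a random center grows exponentially with the radius (Lemma~\ref{lem:balls}). This replaces the count of policies.

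There is no longer a single leading track, because the heaviest track depends on how much observed cost the learner tolerates. However, at the resolution of one trap there are only $O(C)$ levels of tolerance. We use $\Theta(S)$ tracks and give a small lead to the heaviest track of every level. Whatever $g$ is, the learner's accurate policies now lie mostly on these $O(C)$ tracks. This is a trap as long as $C$ is a small multiple of $S$. See Appendix~\ref{app:prior}.
\end{proof}

For Hedge with a fixed learning rate, a prior saves at most a constant factor.

\begin{theorem}\label{thm:hedge}
On the transition function of Theorem~\ref{thm:uniform}, for every prior $w$ and every $\eta\ge0$, the learner $\omega^k(\pi)\propto w(\pi)e^{-\eta L^k(\pi)}$ can be forced to regret $\Omega(\Lambda(HS\log A))$.
\end{theorem}

\section{Monotone Learners in Polynomial Time}\label{sec:hard}

Follow the Leader is monotone and efficient, but can have linear regret. Hedge is monotone and has low regret. O-REPS is efficient and has low regret. We show that no learner has all three properties.

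An implementation need not sample a whole policy, since it could choose actions only in the states that it visits. We therefore place the assumption on its occupancy measures alone.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0>0$ with the following property. Fix $H\ge3$ and a polynomial $K=K(S)\ge100$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm satisfies both conditions below on all MDPs with two actions and all cost sequences, even without delays.
\begin{enumerate}
\item[(a)] In each episode $k$, its expected occupancy measure is within $c_0H$ in $\ell_1$ norm of $q^\omega$, for some $\omega$ that is $c_0HS$-monotone for $L^k$.
\item[(b)] Its expected regret is at most $c_0HK$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:mono} is preserved under averaging, so every $c_0HS$-monotone learner satisfies (a).

\begin{proof}[Proof sketch]
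The first action chooses one of two graphs. The agent then sees a random edge and chooses an endpoint, where it must make many correct decisions. An accurate policy is unconstrained at the vertices that it never chooses. The graph with the smaller vertex cover therefore has exponentially more accurate policies.

The adversary always charges the graph that is currently leading. A learner with low regret must often avoid the leader. A monotone learner can do so only when the leader is the graph with the larger cover, so its costs reveal which graph that is. See Appendix~\ref{app:hard}.
\end{proof}

The threshold $HS$ is tight up to a logarithm. Mix the policy of Delayed O-REPS with the uniform policy at rate $1/(HK)$ in each state, which adds at most $H$ to the regret. Drawing the actions independently then gives every deterministic policy probability at least $(AHK)^{-HS}$. This efficient learner is thus $HS\ln(AHK)$-monotone.

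Random transitions are essential both here and for the factor $\sqrt S$ above. With deterministic transitions, Hedge reduces to Hedge on $A^H$ paths. It is then efficient \cite{takimoto} and has regret $O(\Lambda(H\log A))$.

\section{Delayed Hedge with Bandit Feedback}\label{sec:bandit}

Delayed Hedge ranks policies by estimated costs and adds an exploration bonus. Theorems~\ref{thm:uniform} and~\ref{thm:prior} tolerate uniformly small estimation errors (Remark~\ref{rem:tol}), but importance-weighted estimates need not be uniformly accurate. We therefore prove two direct statements about this algorithm in Appendix~\ref{app:bandit}.

\begin{theorem}\label{thm:bandit}
Consider Delayed Hedge as specified in \cite[Appendix A]{jin}, with any $\eta,\gamma>0$.
\begin{enumerate}
\item[(i)] If its confidence sets all contain $p$ with probability at least $3/4$, then it can be forced to regret $\Omega(H\min\{K,S\log(A)/\eta\})$.
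\item[(ii)] Suppose it is given the transitions, so that $\calP^k=\{p\}$ and $\bar p^k=p$. Then Theorem~\ref{thm:hard} also holds with (a) replaced by ``its trajectories have the same law as those of Delayed Hedge''.
\end{enumerate}
\end{theorem}

With the prescribed rate $\eta=\wt\Theta(\sqrt{S/(HD+HSAK)})$, part (i) gives $\wt\Omega(\min\{HK,H^{3/2}\sqrt{S(D+SAK)}\})$. Hence the algorithm does incur the delay term of \cite[Theorem 3.1]{jin}.

\section{Conclusions and Future Work}

Ranking deterministic policies by their observed cost raises the minimax regret by a factor of $\wt\Theta(\sqrt{HS})$ and, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, rules out efficient learning. Both obstacles disappear at the same scale, $\lambda=\wt\Theta(HS)$.

Three questions remain. For arbitrary priors and $\lambda<H$, our bounds leave a gap of up to $\sqrt H$, which we close only for Hedge with a fixed rate. Our computational lower bound does not cover arbitrary priors. Finally, we do not rule out that a differently tuned bandit algorithm benefits from the noise in its own estimates, which could act as a perturbation shared by many policies.

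\appendix

\section{Lower Bounds from Traps}\label{app:trap}

\subsection{The hard MDP}

Let $\ell\ge1$ satisfy $n:=2^\ell\le S/2$ and $\ell\le H/2$, and identify the actions with $[A]$. The MDP $\calM_\ell$ has $n$ track states and $S-n$ field states. In steps $1,\dots,\ell$, the agent descends a binary tree whose nodes at each depth are labeled by distinct track states. Odd actions go left and even actions go right. The last of these moves reaches the chosen leaf with probability $1/2$, and otherwise leads to a uniformly random field state. The state does not change during the remaining $G=H-\ell\ge H/2$ steps.

Let $i(\pi)\in[n]$ be the track chosen by $\pi$. A \emph{cell} is a pair $e=(s,h)$ of a field state and a step $h>\ell$. There are $N=G(S-n)\ge HS/4$ cells. Each proof will fix \emph{penalties} $\varphi_e:[A]\to[0,1]$ with $\min_a\varphi_e(a)=0$. Writing $\pi_e$ for the action of $\pi$ in cell $e$, put
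\[
\rho(\pi)=\frac1N\sum_e\varphi_e(\pi_e)\in[0,1].
\]
A pair $(x,y)\in[0,1]^n\times[0,1]$ defines a cost function. The first $\ell$ steps are free, each later step on track $i$ costs $x_i$, and action $a$ in cell $e$ costs $y\varphi_e(a)$. Thus
\begin{equation}\label{eq:value}
\langle q^\pi,c\rangle=\tfrac G2\big(x_{i(\pi)}+y\rho(\pi)\big).
\end{equation}
For $W\subseteq[n]$, let $Q_W=\{\pi: i(\pi)\notin W,\ \rho(\pi)\le1/4\}$.

\begin{definition}
Fix the penalties and an integer $C\ge1$. A learner is \emph{$C$-trappable} if, for all $\xi>0$, $X\in[0,5C]^n$ and $Y\in[0,C]$, there is a set $W$ with $|W|\le n/2$ and the following property. We have $\omega^k(Q_W)\le1/4$ whenever $L^k/\xi$ differs by an additive constant from
\begin{equation}\label{eq:f}
f(\pi)=X_{i(\pi)}+(Y+y')\rho(\pi)-z\,\ind{i(\pi)\in W}
\end{equation}
for some $y'\in[0,1]$ and $z\in[4,5]$. By convention, every learner is $0$-trappable.
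\end{definition}

\subsection{Bound on the regret of a trappable learner}

\begin{lemma}\label{lem:trap}
Every $C$-trappable learner can be forced to regret $\Omega(\Lambda(C))$.
\end{lemma}

\begin{proof}
We first remove the delays by the usual blocking argument \cite{weinberger}. Let $d=\min\{K,1+\lfloor D/K\rfloor\}$ and form $T=\lfloor K/d\rfloor$ \emph{rounds} of $d$ episodes each. Costs are constant within a round and are revealed when it ends. Leftover episodes have zero cost and zero delay. Every delay is at most $D/K$, so the total is at most $D$.

Measure regret in multiples of $dG/2$. We have $T\ge K/(2d)$ and $d\ge\min\{K,(K+D)/(2K)\}$, so it suffices to prove regret $\Omega(\min\{T,\sqrt{(1+C)T}\})$. We use random costs that are independent of the learner's play. Some realization of them then gives the claimed bound.

A \emph{walk round} for a set $W$ has $y=0$. A fair coin chooses between $x=\frac14\mathbf 1_{W^c}$, which counts as $+1$, and $x=\frac14\mathbf 1_W$, which counts as $-1$. Given the past, every policy has expected cost $1/8$ in such a round.

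If $C=0$ or $T<1160$, use $T$ walk rounds with $W=\{1\}$, and let $Z$ be the sum of the signs. The expected regret is $\E|Z|/8=\Omega(\sqrt T)$, which suffices.

Otherwise let
\[
C'=\min\{C,\lfloor T/1160\rfloor\},\qquad b=\Big\lfloor\sqrt{T/(1160C')}\Big\rfloor\ge1,\qquad \xi=bdG/2 .
\]
Generate $C'$ cycles as follows, and then truncate the sequence, or pad it with zero costs, to $T$ rounds. By \eqref{eq:value}, at the start of a cycle $L^k/\xi$ equals $X_{i(\pi)}+Y\rho(\pi)$ plus a constant, where we normalize $\min_iX_i=0$. Take the corresponding set $W$.
\begin{enumerate}
\item Play walk rounds for $W$ until the sum of their signs is $\pm17b$.
\item If the sum is $+17b$, the cycle \emph{succeeds}. In that case, play $b$ \emph{strike rounds} with $x=\frac14\mathbf 1_W$ and $y=1$.
\end{enumerate}
A cycle changes each difference $X_i-X_j$ by at most $17/4$, and increases $Y$ by at most $1$. Hence $(X,Y)$ stays in the required range.

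After $j<b$ strike rounds of a cycle, \eqref{eq:f} holds with $y'=j/b$ and $z=17/4-j/(4b)$. Every policy outside $Q_W$ costs at least $1/4$ in a strike round, so the learner pays at least $3/16$. Compare it with a policy that has $\rho=0$ and a uniformly random track. This comparator pays at most $1/8$ in a strike round. In a walk round it has the same expected cost as the learner. The expected regret is therefore at least $1/16$ of the expected number of strike rounds.

A cycle has expected length at most $(17b)^2+b\le290b^2$. By Markov's inequality, all cycles fit in $T$ rounds with probability at least $3/4$. The successes are independent fair coins, so at least half of the cycles succeed with probability at least $1/2$. The expected number of strike rounds is thus at least $C'b/8=\Omega(\sqrt{C'T})=\Omega(\min\{T,\sqrt{CT}\})$.
\end{proof}

\subsection{Bound on the probability of an outnumbered set}

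\begin{lemma}\label{lem:dom}
Let $\omega$ be $(w,\lambda)$-monotone for $L$, let $Q\subseteq\Pi$, and let $\beta,\xi\ge0$. Suppose that every $\pi_0\in Q$ satisfies
\[
w\{\pi\in Q:L(\pi)\le L(\pi_0)\}\le\beta\, w\{\pi\in\Pi:L(\pi)<L(\pi_0)-\xi\}.
\]
Then $\omega(Q)\le e^\lambda\beta$.
\end{lemma}

\begin{proof}
For $t>0$ let $Q_t=\{\pi\in Q:g(\pi)>t\}$. If $Q_t$ is nonempty, apply the assumption to an element $\pi_0\in Q_t$ with the largest $L$. By \eqref{eq:mono},
\[
w(Q_t)\le\beta\,w\{L<L(\pi_0)-\xi\}\le\beta\,w\{g>e^{-\lambda}t\}.
\]
Integrating over $t$ gives $\omega(Q)\le\beta e^\lambda\sum_\pi w(\pi)g(\pi)=\beta e^\lambda$.
\end{proof}

\begin{remark}\label{rem:tol}
The proof uses \eqref{eq:mono} only for pairs whose costs differ by more than $\xi$. In Theorems~\ref{thm:uniform} and~\ref{thm:prior} we apply it with the $\xi$ of Lemma~\ref{lem:trap}, which is an $\Omega(1/(HS\log A))$ fraction of the stated regret bound. Both theorems therefore hold for learners that are monotone for any scores within $\xi/2$ of $L^k$ on all policies.
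\end{remark}

\section{Uniform Prior}\label{app:uniform}

Use $\calM_1$ and let $J=\lceil\log_2A\rceil$. One cell has penalty $\lceil\log_2a\rceil/J$, and all other cells have penalty $\ind{a\ne1}$. Then $NJ\rho(\pi)$ is an integer. Let $v(t)$ be the number of assignments of actions to the cells with $NJ\rho\le t$.

\subsection{Proof of Theorem~\ref{thm:uniform}}

Let $u=\lceil2\lambda\rceil+5$ and $C=\lfloor NJ/(24u)\rfloor$. Then $1+C=\Omega(1+HS\log A/(1+\lambda))$. By Lemma~\ref{lem:trap}, it suffices to show that the learner is $C$-trappable when $C\ge1$. In that case $(C+1)u\le NJ/12$.

Given $(X,Y)$, let $W$ consist of a track with the smaller $X_i$. Let $f$ be as in \eqref{eq:f}, and fix $\pi_0\in Q_W$. Let $t\le NJ/4$ be the largest value of $NJ\rho$ on the set $\{\pi\in Q_W:f(\pi)\le f(\pi_0)\}$. Every policy with $i(\pi)\in W$ and $NJ\rho(\pi)\le t+u$ satisfies
\[
f(\pi)\le f(\pi_0)-4+\frac{(C+1)u}{NJ}<f(\pi_0)-1.
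\]
Under the uniform prior, the track is independent of the actions in the cells, and the probabilities of the two tracks differ by a factor of at most $2$. Since $t+u\le NJ/3$, Lemma~\ref{lem:vol} below gives $2v(t)/v(t+u)\le6\cdot2^{-u}$. Thus Lemma~\ref{lem:dom} applies with $\beta=6\cdot2^{-u}$, and $\omega^k(Q_W)\le6e^\lambda2^{-u}\le1/4$. \qed

\subsection{Bound on the number of accurate policies}

\begin{lemma}\label{lem:vol}
For integers $t,u\ge0$ with $t+u\le NJ/3$, we have $v(t+u)\ge2^uv(t)/3$.
\end{lemma}

\begin{proof}
Let $s_r=\binom{N-1}r(A-1)^r$. For $r+1\le N/3$,
\[
\frac{s_{r+1}}{s_r}=(A-1)\frac{N-1-r}{r+1}\ge2(A-1)\ge2^J\ge A.
\]
Write $t=Jr+j$ with $0\le j<J$, and put $\bar v(t)=2^js_r$. The display shows that $\bar v(t+1)\ge2\bar v(t)$ whenever $t+1\le NJ/3$.

Exactly $2^j$ actions satisfy $\lceil\log_2a\rceil\le j$, so $v(t)=2^js_r+A\sum_{r'<r}s_{r'}$. For $t\le NJ/3$, the second term is at most $As_r/(A-1)\le2s_r$. Hence $\bar v\le v\le3\bar v$ in this range, and the claim follows.
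\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

All partial derivatives of $\psi$ lie in an interval of length $\iota$, and every occupancy measure has total mass $H$. Therefore, for any three occupancy measures,
\begin{equation}\label{eq:osc}
|\langle q'-q'',\nabla\psi(q)\rangle|\le H\iota.
\end{equation}
The minimizer $\omega^k$ is interior. Its optimality condition is
\[
\omega^k(\pi)\propto\exp\Big(-\eta L^k(\pi)-\frac\lambda{H\iota}\big\langle q^\pi,\nabla\psi(q^{\omega^k})\big\rangle\Big).
\]
By \eqref{eq:osc}, the learner is $\lambda$-monotone and the range of $\Phi$ is at most $HS\ln A+\lambda$.

By Cauchy--Schwarz and $\|q^\delta\|_1\le H\|\delta\|_1$, every direction $\delta$ satisfies
\[
\delta^\top\nabla^2\Phi(\omega)\,\delta\ge\|\delta\|_1^2+\frac\lambda{H\iota}\cdot\frac{\|q^\delta\|_1^2}{2H}\ge\kappa\|q^\delta\|_1^2,
\qquad\kappa=\frac{1+\lambda/(2\iota)}{H^2}.
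\]
Following \cite{gyorgy,jin}, let $\wt\omega^k$ be the minimizer that uses all of $c^1,\dots,c^k$. Let $\sigma^k$ be the number of these cost functions that are unobserved when $\omega^k$ is chosen. Then $\sum_k\sigma^k\le K+D$. Put $\Delta^k=q^{\omega^k}-q^{\wt\omega^k}$. Adding the two optimality conditions gives $\kappa\|\Delta^k\|_1^2\le\eta\sigma^k\|\Delta^k\|_1$. The be-the-leader inequality for $\wt\omega^k$ now yields
\[
R_K\le\frac{HS\ln A+\lambda}\eta+\sum_k\langle\Delta^k,c^k\rangle\le\frac{HS\ln A+\lambda}\eta+\frac{\eta(K+D)}\kappa .
\]
Choose $\eta$ to make the two terms equal. \qed

\section{Arbitrary Prior}\label{app:prior}

\subsection{Proof of Theorem~\ref{thm:prior}}

Use $\calM_\ell$ with $\ell=\lfloor\log_2S\rfloor-1$, so that $S/4<n\le S/2$. Set
\[
\Gamma=4ne^\lambda,\qquad u=\lceil\log_2(4N\Gamma)\rceil,\qquad C=\Big\lfloor\min\Big\{\frac n{28},\frac N{12u}\Big\}\Big\rfloor .
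\]
Since $H\ge2\log_2S$, we have $u=O(H+\lambda)$, and so $1+C=\Omega(1+HS/(H+\lambda))$. By Lemma~\ref{lem:trap}, it suffices to prove trappability when $C\ge1$. In that case $u\le N/12$.

\textbf{Choosing the penalties.}
For $\theta\in\{0,1\}^N$, let $\varphi_e(a)=\ind{a\bmod2\ne\theta_e}$ and
\[
F_i(r)=w\{\pi:i(\pi)=i,\ N\rho(\pi)\le r\}.
\]
Call track $i$ \emph{steep} if $F_i(r+2u)\ge\Gamma F_i(r)$ for all integers $0\le r\le N/4$.

Restrict $w$ to track $i$ and map each policy to the parities of its actions in the cells. This gives a measure on $\{0,1\}^N$ under which the ball of radius $r$ around $\theta$ has mass $F_i(r)$. Let $\theta$ be uniform. By Lemma~\ref{lem:balls} below, Markov's inequality and a union bound over $r$, track $i$ fails to be steep with probability at most $N\Gamma2^{-u}\le1/4$. Fix a $\theta$ for which at most $n/4$ tracks are not steep.

\textbf{Choosing $W$.}
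Given $(X,Y)$ and $t\in\{0,1,\dots,6C\}$, let
\[
m_i(t)=w\{\pi:i(\pi)=i,\ \rho(\pi)\le1/4,\ X_i+Y\rho(\pi)\le t\},
\]
and let $i_t$ maximize $m_i(t)$ among the steep tracks. Let $W$ contain every $i_t$ and every track that is not steep. Then $|W|\le7C+n/4\le n/2$.

\textbf{Verifying the trap.}
Let $f$ be as in \eqref{eq:f}, fix $\pi_0\in Q_W$, and put $t=\lceil f(\pi_0)\rceil$. We have $0\le f(\pi_0)\le5C+(C+1)/4$, so $0\le t\le6C$. On $Q_W$ we have $f(\pi)\ge X_{i(\pi)}+Y\rho(\pi)$, and all tracks outside $W$ are steep. Hence
\[
w\{\pi\in Q_W:f(\pi)\le f(\pi_0)\}\le n\,m_{i_t}(t).
\]
If $m_{i_t}(t)=0$, the condition of Lemma~\ref{lem:dom} holds trivially for $\pi_0$. Otherwise $m_{i_t}(t)=F_{i_t}(r)$, where $r$ is the largest integer in $[0,N/4]$ with $X_{i_t}+Yr/N\le t$. Every policy on track $i_t$ with $N\rho(\pi)\le r+2u$ satisfies
\[
f(\pi)\le t+\frac{2uC}N+1-4<t-2<f(\pi_0)-1.
\]
By steepness, these policies have prior mass at least $\Gamma m_{i_t}(t)$. Thus Lemma~\ref{lem:dom} applies with $\beta=n/\Gamma$, and $\omega^k(Q_W)\le1/4$. \qed

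\subsection{Bound on the growth of Hamming balls}

The ratio below also appears in padding bounds for random metric partitions \cite{mendel}. We bound it by a weighted form of the double counting behind the local LYM inequality.

\begin{lemma}\label{lem:balls}
Let $\mu$ be a finite measure on $\{0,1\}^N$, and let $\mu_r(\theta)$ be the mass of the Hamming ball $B(\theta,r)$. For integers $r,u\ge0$ with $r+u\le N/3$, and for uniform $\theta$,
\[
\E\left[\frac{\mu_r(\theta)}{\mu_{r+2u}(\theta)}\right]\le2^{-u},
\]
with the convention $0/0=0$.
\end{lemma}

\begin{proof}
For $0\le j\le u$, define
\[
\Psi_j=\sum_\theta\frac{\mu_{r+j}(\theta)}{\mu_{r+2u-j}(\theta)}
=\sum_{v:\,\mu(v)>0}\mu(v)\sum_{\theta\in B(v,r+j)}\frac1{\mu_{r+2u-j}(\theta)} .
\]
The denominators on the right are positive because their balls contain $v$.

Fix $j<u$ and $v$. Consider all pairs $(\theta,\theta')$ in which $\theta\in B(v,r+j)$ and $\theta'$ is a neighbor of $\theta$ that is farther from $v$. Each $\theta$ is in at least $N-r-j$ pairs. Each $\theta'$ lies in $B(v,r+j+1)$ and is in at most $r+j+1$ pairs. Moreover, $B(\theta',r+2u-j-1)\subseteq B(\theta,r+2u-j)$, so
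\[
\frac1{\mu_{r+2u-j}(\theta)}\le\frac1{\mu_{r+2u-j-1}(\theta')}.
\]
Summing over the pairs and then over $v$ gives $(N-r-j)\Psi_j\le(r+j+1)\Psi_{j+1}$. Since $r+j+1\le N/3$, we get $\Psi_j\le\Psi_{j+1}/2$. Finally $\Psi_u\le2^N$, so $\Psi_0\le2^{N-u}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hedge}}

Use $\calM_1$ with $\varphi_e(a)=\ind{a\ne\theta_e}$, where $\theta\in[A]^N$. The Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr[\mathrm{Bin}(N,1/A)\ge3N/4]\le e^{-N\,\mathrm{kl}(3/4,\,1/A)}\le A^{-N/8}.
\end{equation}
For the last step, the binary divergence exceeds $0.13$ when $A=2$, and is at least $\frac34\ln A-0.57$ when $A\ge3$. Averaging over $\theta$, we can fix one with $w\{\rho\le1/4\}\le A^{-N/8}$.

Let $C=\lfloor N\ln A/72\rfloor$. By Lemma~\ref{lem:trap}, it suffices to prove trappability when $C\ge1$. Given $\xi$, $X$ and $Y$, put $\zeta=\eta\xi$.

If $\zeta\ge1$, let $W$ be the more likely track under the distribution proportional to $w(\pi)e^{-\zeta(X_{i(\pi)}+Y\rho(\pi))}$. Passing to \eqref{eq:f} multiplies the odds of the other track by at most $e^{-\zeta(z-1)}\le e^{-3}$. Hence $\omega^k(Q_W)\le1/4$.

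If $\zeta<1$, let $W=\emptyset$. Then $0\le f\le7C$, so $\omega^k(Q_W)\le e^{7C}A^{-N/8}\le e^{-2C}\le1/4$. \qed

\section{Polynomial Time}\label{app:hard}

\subsection{The reduction}

Let $\tau(\calG)$ be the size of a minimum vertex cover of a graph $\calG$. We use the following result \cite{alimonti,chlebik}. There is a constant $\delta_0\in(0,1]$ such that, given an integer $\kappa$ and a graph $\calG$ of maximum degree three, it is NP-hard to distinguish $\tau(\calG)\le\kappa$ from $\tau(\calG)>(1+\delta_0)\kappa$.

Put $\delta=\delta_0/4$. Instances with $\kappa<1/\delta$ can be solved by enumeration, so assume $\kappa\ge1/\delta$. Let $\calG_1$ be $\calG$ without its isolated vertices, and assume it has an edge. Let $\calG_2$ be a matching with $\lceil(1+\delta)\kappa\rceil\le(1+2\delta)\kappa$ edges. Write $\calG_i=(V_i,E_i)$ and $\tau_i=\tau(\calG_i)$.

Since $(1+\delta)(1+2\delta)\le1+\delta_0$, one of $\tau_1,\tau_2$ is at least $1+\delta$ times the other. It is NP-hard to decide which. The degree bound gives $|E_i|\le3\tau_i$ and $|V_i|\le6\tau_i$.

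Let $\mathrm{ent}$ denote binary entropy in bits. Fix a rational $\alpha\in(0,1/3)$ so small that
\[
(1-\mathrm{ent}(\alpha))(1-3\alpha)\ge\frac1{1+\delta}+\frac\delta4 .
\]
Set $\epsilon=\alpha^2$, $m_0=\lceil72/\delta\rceil$ and $c_0=\min\{\epsilon/120,\delta/1000\}$. In this appendix, let $G=H-2$ and $m=m_0G$.

\textbf{Transitions.}
At step $1$, action $i\in\{1,2\}$ leads to a uniformly random edge of $\calG_i$. At step $2$, the action selects an endpoint of that edge. Each vertex owns $m_0$ states. The agent moves to a uniformly random state of the selected vertex and stays there. State labels can be reused across steps, so $S=m_0(|V_1|+|V_2|)$ suffices.

Each vertex thus owns $m$ cells, namely its states at steps $3,\dots,H$. Let $i(\pi)$ be the graph chosen by $\pi$, and let $\rho(\pi)$ be the expected fraction of those steps at which $\pi$ plays action $2$.

\textbf{Costs.}
The first two steps are free. Afterwards, action $a$ in a state of $\calG_i$ costs $\frac12(\epsilon x^k_i+\ind{a=2})$. Here $x^1=(0,\frac12)$, $x^k=(1,0)$ for even $k$, and $x^k=(0,1)$ for odd $k\ge3$. In multiples of $G\epsilon/2$, policy $\pi$ therefore costs $x^k_{i(\pi)}+\rho(\pi)/\epsilon$.

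From now on, $i$ denotes the graph with the smaller cover and $i'$ denotes the other. Define
\[
P=\{\pi:i(\pi)=i,\ \rho(\pi)=0\},\qquad Q=\{\pi:i(\pi)=i',\ \rho(\pi)\le\epsilon\}.
\]

\subsection{Proof of Theorem~\ref{thm:hard}}

Measure costs in multiples of $G\epsilon/2$. Since $H\le3G$, the amount $c_0H$ is at most $0.05$ in these units.

Consider an episode $k\ge2$ with $x^k_i=1$. Then $\sum_{j<k}x^j_i=\sum_{j<k}x^j_{i'}-1/2$. Hence every policy in $P$ has strictly smaller $L^k$ than every policy in $Q$. By Lemma~\ref{lem:dom} with $\xi=0$ and Lemma~\ref{lem:count} below, every $c_0HS$-monotone $\omega$ has $\omega(Q)\le0.1$. Every policy outside $Q$ costs at least $1$ in this episode. By (a), the algorithm's expected cost is at least $0.85$.

There are at least $K/2-1\ge0.49K$ such episodes, and they all have the same parity. The expected total cost on that parity is thus at least $0.41K$. The best policy pays at most $K/2$ overall, so by (b) the algorithm pays at most $0.55K$ in expectation. This leaves at most $0.14K$ for the other parity.

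It follows that $i=1$ exactly when the even episodes are the more expensive ones, and the gap is at least $0.27K$. Both totals lie in $[0,K(1+1/\epsilon)]$. By Hoeffding's inequality, $O(\epsilon^{-2})$ independent simulations identify $i$ with probability at least $3/4$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. \qed

\subsection{Bound on the number of accurate policies}

\begin{lemma}\label{lem:count}
For the uniform prior $w$, we have $e^{c_0HS}\,w(Q)/w(P)\le1/10$.
\end{lemma}

\begin{proof}
Fix a minimum cover of $\calG_i$. A policy belongs to $P$ if it chooses $\calG_i$, selects an endpoint in the cover for every edge, and plays action $1$ in all cells of the cover. Hence
\[
w(P)\ge\tfrac12\,2^{-|E_i|-m\tau_i}\ge\tfrac12\,2^{-(m+3)\tau_i}.
\]

Call a vertex \emph{clean} if action $2$ is played in at most an $\alpha$ fraction of its cells. Under $w$, vertices are clean independently, each with probability at most $2^{-m(1-\mathrm{ent}(\alpha))}$.

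A policy in $Q$ selects an unclean endpoint for at most $\alpha|E_{i'}|$ edges. Adding one endpoint of each such edge to the clean vertices gives a cover of $\calG_{i'}$. So $\calG_{i'}$ has at least $(1-3\alpha)\tau_{i'}$ clean vertices. A union bound over the subsets of $V_{i'}$ gives
\[
w(Q)\le\tfrac12\,2^{\,6\tau_{i'}-m(1-\mathrm{ent}(\alpha))(1-3\alpha)\tau_{i'}}.
\]

Using $\tau_i\le\tau_{i'}/(1+\delta)$ and $\delta m\ge72$, we obtain
\[
\log_2\frac{w(Q)}{w(P)}\le9\tau_{i'}-\frac{\delta m\tau_{i'}}4\le-\frac{\delta m\tau_{i'}}8 .
\]
Also $HS\le3G\cdot12m_0\tau_{i'}=36m\tau_{i'}$, so $c_0HS\le0.036\,\delta m\tau_{i'}$. The quantity in the lemma is therefore at most $\exp(-0.05\,\delta m\tau_{i'})\le e^{-3.6}<1/10$.
\end{proof}

\section{Delayed Hedge with Bandit Feedback}\label{app:bandit}

With $w$ uniform, the algorithm of \cite{jin} plays
\[
\omega^k(\pi)\propto w(\pi)\exp\Big(\eta\sum_{j<k}b^j(\pi)-\eta\sum_{j+d^j<k}\hat\ell^j(\pi)\Big),
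\qquad \hat\ell^j(\pi)=\langle q^{\pi,\bar p^j},\hat c^j\rangle .
\]
The bonuses satisfy $0\le b^j\le2H$. The confidence set $\calP^j$ and the empirical transitions $\bar p^j$ are determined before episode $j$. The importance-weighted estimate $\hat c^j$ is nonnegative and vanishes wherever $c^j$ does. When $p\in\calP^j$, its conditional mean is at most $1$ in every coordinate.

\subsection{Proof of Theorem~\ref{thm:bandit}}

\textbf{Part (i).}
Use $\calM_1$ with $\varphi_e(a)=\ind{a\ne1}$, and take $x=0$ and $y=1$ in every episode. The delays are arbitrary. The best policy has zero cost. Let
\[
k_0=\min\Big\{K,\Big\lceil\frac{N\ln A}{96\eta H}\Big\rceil\Big\},
\qquad
Z=\sum_{j<k_0}\ind{p\in\calP^j}\,\langle w,\hat\ell^j\rangle .
\]
Then $\E Z\le H(k_0-1)$. With probability at least $1/2$, all confidence sets contain $p$ and $Z\le4H(k_0-1)$.

On this event, for each $k\le k_0$, Jensen's inequality shows that the normalizing constant of $\omega^k$ is at least $e^{-\eta Z}$. Consequently,
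\[
\omega^k(\pi)\le w(\pi)e^{6\eta H(k_0-1)}\le w(\pi)A^{N/16}.
\]
By \eqref{eq:chernoff} and $N\ge2$, we get $\omega^k\{\rho>1/4\}\ge1-A^{-N/16}\ge1-2^{-1/8}$. Hence $\E[R_K]=\Omega(Hk_0)$, as claimed.

\textbf{Part (ii).}
Use the MDP of Appendix~\ref{app:hard}, but with $x^k=0$ for all $k$. The bonuses vanish. Every policy in $P$ has estimated cost zero, which is the smallest possible value. Thus $\omega^k(Q)\le w(Q)/w(P)\le0.1$ in every episode.

The best policy has zero cost. By (b) and Markov's inequality, the average of $\E[\omega^k\{\rho>\epsilon\}]$ over the episodes is at most $0.05$. The first action of a uniformly random episode therefore equals $i$ with probability at least $0.85$. This decides an NP-hard problem with bounded error. \qed

\end{document}
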